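# Minimax and adaptive unfolding of sphere size distributions: the effect of the smallest spheres

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the density of $R^\kappa$, $1\le\kappa\le2$, where $R$ is a bounded sphere radius, from $n$ independent planar sections. The loss is integrated squared error, and the density lies in a Besov ball with $(1/p-1/2)_+<s<\ell$, for a fixed $\ell$. We find the exact order of the minimax risk, apart from two boundary cases that arise only for $\kappa<2$. In a regular zone, which contains the range treated by Antoniadis, Fan and Gijbels, an explicit adaptive estimator removes their logarithmic factor. A larger, computationally impractical version attains $1+O(1/\log n)$ times the minimax risk there. For rougher densities the answer depends on $\kappa$. For squared radii the minimax rate is a pure power of $n$, but the smallest spheres force a logarithmic price for adaptation, whose order we determine. For radii they move the elbow and produce a slower rate, which is attained adaptively.

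*Key words and phrases:* Abel equation, aggregation, Besov balls, minimax risk, price of adaptation, Wicksell's problem.

*AMS subject classifications:* Primary 62G07; secondary 62C20.

## 1 Introduction

An opaque medium containing spheres is cut by a plane, and the radii of $n$ discs in the section are recorded. In the model of Wicksell (1925) these radii are independent with density

$$f_2(y)=\frac ym\int_y^\infty\frac{f_3(r)}{\sqrt{r^2-y^2}}\,dr,\tag{1}$$

where $f_3$ and $m$ are the density and the mean of the sphere radius $R$. Both are unknown.

Kernel estimators were studied by Taylor (1983) and Hall and Smith (1988), and splines by Nychka et al. (1984). For the distribution function at a point there is an efficiency theory; see Groeneboom and Jongbloed (1995), Golubev and Levit (1998) and Gili et al. (2023). The closest work to ours is Antoniadis, Fan and Gijbels (2001), who estimate the density of $R^2$ by wavelet thresholding. Their Theorem 3.3 gives an adaptive bound of order $(\log n/n)^{s/(s+1)}$ on the mean integrated squared error, for Besov indices $1\le p\le2$, $q=2$ and $s>1/p$. They prove no lower bound. Our $s$ is their $\sigma$. They write the Besov condition for the density of the observations, while we place it on the unknown density, which is the reading that matches their exponent.

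More is known in neighbouring models. For Gaussian inverse problems, Donoho (1995) introduced the wavelet-vaguelette method. Johnstone and Paul (2013) attain the exact rates adaptively in the dense, critical and sparse zones, and their sparse rate carries a logarithm. Kerkyacharian et al. (2007) treat a white noise version of (1) with needlets. For density deconvolution see Fan and Koo (2002) and Lepski and Willer (2017). Adaptation with the exact constant over Besov balls was obtained by Zhang (2005) for direct Gaussian observations.

The sampling model (1) differs from the Gaussian one in three ways that affect the answer. The unknown function is nonnegative. A sphere leaves a trace only at disc radii below its own. Finally, the chance of cutting a sphere is proportional to its radius. For bounded radii, and for the Besov balls specified in Section 2, we prove the following about the density of $R^\kappa$.

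1. In a regular zone containing the range of Antoniadis, Fan and Gijbels, the minimax risk has order $n^{-s/(s+1)}$. One estimator attains it adaptively, with the asymptotically exact constant.
2. For squared radii and $1/p-1/2<s<2/p-1$, the minimax rate has no logarithm, in contrast with the Gaussian model. Adaptation to this rate is impossible because of spheres near the origin, and we find the exact order of the loss.
3. For $\kappa<2$, and so for $f_3$ itself, there is a further zone with a different exponent. It is governed by spheres that are rarely cut. In this zone adaptation costs only a constant factor.

Section 2 describes the model and the zones. Section 3 gives the estimators and the theorems, and Section 4 specializes them to radii and squared radii. All proofs are in the Appendix.

## 2 The functional framework

Assume that $R$ has a known upper bound, which we take to be $1$. Fix $\kappa\in[1,2]$ and put $b=1/\kappa$. Let $g$ be the density of $R^\kappa$, and let $X_1,\dots,X_n$ be the $\kappa$-th powers of the disc radii. By (1) their density is

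$$f(x)=b\,x^{2b-1}(Au)(x),\qquad (Au)(x)=\int_x^1\frac{u(z)\,dz}{\sqrt{z^{2b}-x^{2b}}},\tag{2}$$

where $u=g/m$ and $m=\int z^bg(z)\,dz$. For every integrable $v$ on $[0,1]$,

$$\int_0^1b\,x^{2b-1}(Av)(x)\,dx=\int_0^1z^bv(z)\,dz.\tag{3}$$

Mixtures are preserved. If $g=(1-\eta)g_0+\eta g_1$, then $f$ is a mixture of the two disc densities, with weight $\eta\,m(g_1)/m(g)$ on the second.

For a Lipschitz function $w$ on $[0,\infty)$ with $w(0)=0$, put

$$(Kw)(x)=\frac2\pi\int_0^x\frac{w'(z)\,dz}{\sqrt{x^{2b}-z^{2b}}}.$$

Fubini's theorem and $\int_\alpha^\beta\{(\beta-y)(y-\alpha)\}^{-1/2}dy=\pi$ give

$$\mathbb E\,(Kw)(X_1)=\int_0^1uw.\tag{4}$$

Fix an integer $\ell\ge2$. With $\Delta_y^\ell$ the $\ell$-th difference on $\mathbb R$, define

$$\|g\|_{spq}=\big\|\,y^{-s}\|\Delta_y^\ell g\|_p\big\|_{L^q((0,\infty),\,dy/y)}.$$

For $0<s<\ell$ and functions supported in $[0,1]$, this is equivalent to the norm of $B^s_{pq}(\mathbb R)$; see Triebel (1983), Section 2.5.12. For $\theta=(s,p,q,M)$, let $\mathcal G(\theta)$ be the convex set of probability densities supported in $[0,1]$ with $\|g\|_{spq}\le M$. We call $\theta$ *admissible* if

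$$1\le p,q\le\infty,\qquad (1/p-1/2)_+<s<\ell,\qquad M>M_0(s,p,q),$$

where $M_0$ is the infimum of the norm over all densities on $[0,1]$. The minimax risk is

$$R_n(\theta)=\inf_{\tilde g}\sup_{g\in\mathcal G(\theta)}\mathbb E_g\|\tilde g-g\|_2^2.$$

Let $\varrho$ be a $C^\infty$ density supported in $[1/2,1]$, and put $\varrho_h=h^{-1}\varrho(\cdot/h)$. The operator

$$(S_\eta g)(z)=(1+\eta)\,(g*\varrho_\eta)((1+\eta)z)$$

maps densities on $[0,1]$ to $C^\infty$ densities on $[0,1]$. It increases the norm by a factor of at most $(1+\eta)^{\ell+1}$. Every admissible ball therefore contains a $C^\infty$ density $g_0$ with $\|g_0\|_{spq}<M$. We call such a density *interior*.

The results are stated in terms of

$$s'=s-\Big(\frac1p-\frac12\Big)_+,\quad \tau=b-\frac12-s',\quad \gamma=\frac s{s+1},\quad\gamma'=\frac{2s'}{2s'+1+\tau_+}.$$

We distinguish four zones:

- **(R)** regular: $\gamma<\gamma'$;
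- **(C)** critical: $\gamma=\gamma'$ and $\tau<0$;
- **(S)** sparse: $\gamma>\gamma'$ and $\tau<0$;
- **(O)** origin-dominated: $\gamma>\gamma'$ and $\tau>0$.

The condition $\gamma<\gamma'$ is equivalent to $s(1-\tau_+)>2/p-1$, and it always holds for $p\ge2$. We do not treat the boundary cases $\gamma=\gamma'$, $\tau\ge0$ and $\gamma>\gamma'$, $\tau=0$. Neither occurs for $\kappa=2$.

## 3 Wavelet estimation

Take Daubechies wavelets $\psi_{jk}$, $j\ge0$, of class $C^{\ell+1}$, and include the scaling functions in level $0$. For $v$ supported in $[0,1]$,

$$\|v\|_{spq}\asymp\Big\|\Big(2^{j(s+1/2-1/p)}\big\|(\langle v,\psi_{jk}\rangle)_k\big\|_p\Big)_j\Big\|_q,\tag{5}$$

with constants locally uniform in $(s,1/p,1/q)$ (Meyer (1990)).

Formula (4) needs functions that vanish at $0$. We therefore use

$$w_{jk}(z)=\{\psi_{jk}(z)-\psi_{jk}(-z)\}/\sqrt2,\qquad z\ge0,$$

and retain the $O(2^j)$ of them at level $j$ that do not vanish identically on $[0,1]$. The support of $w_{jk}$ lies within $H_j=H2^{-j}$ of $x_{jk}=|k|2^{-j}$, where $H$ depends only on the wavelet. Put $\bar k=1+|k|$, $\beta_{jk}=\int uw_{jk}$ and $\beta_j=(\beta_{jk})_k$. Parseval's identity for odd extensions shows that the $w_{jk}$ form a Parseval frame of $L^2[0,1]$. In particular,

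$$\sum_{j,k}\langle v,w_{jk}\rangle^2=\|v\|_2^2,\qquad \Big\|\sum_{j,k}v_{jk}w_{jk}-u\Big\|_2^2\le\sum_{j,k}(v_{jk}-\beta_{jk})^2.\tag{6}$$

Set aside the last $n_2=\lceil n/\log n\rceil$ observations, and let $n_1=n-n_2$. Define

$$\mathbb U(w)=\frac1{n_1}\sum_{i\le n_1}(Kw)(X_i),\qquad\hat\beta_{jk}=\mathbb U(w_{jk}),\qquad \hat m=\frac1{\max\{1,\mathbb U(w_*)\}},$$

where $w_*(z)=\min(nz,1)$. We write $\operatorname{st}(y,\lambda)=\operatorname{sgn}(y)(|y|-\lambda)_+$ for soft thresholding. Define real numbers $j_0<j_1$ by

$$2^{j_0}=n^{1/(2s+2)},\qquad 2^{j_1}=n^{1/(2s'+1+\tau_+)}.$$

We start with a nonadaptive estimator for zone (S). Since $u\ge0$, a large coefficient requires a large local mass, and this can be tested at many scales at once. Let $\chi$ be the trapezoid equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For each $D\in\{1,2,4,\dots\}$ with $2^DH_j\le x_{jk}$, put

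$$W_{jkD}(z)=\frac1D\sum_{l=0}^{D-1}\chi\Big(\frac{z-x_{jk}}{2^lH_j}\Big).$$

Say that $(j,k)$ is *kept* if $\mathbb U(W_{jkD})\ge\Gamma n^{-1/2}$ for all such $D$. The estimator is

$$\tilde g=\hat m\sum_{j\le j_1}\ \sum_{k\text{ kept}}\operatorname{st}(\hat\beta_{jk},\lambda_j)\,w_{jk},\qquad\lambda_j=2^{\delta(j_1-j)}\sqrt{2^j/n},\tag{7}$$

with $\Gamma$ large and $\delta>0$ small, both depending on $\theta$. The functions $W_{jkD}$ are the classical logarithmic cut-offs of potential theory. They exploit the logarithmic divergence that also underlies the rate of Groeneboom and Jongbloed (1995).

**Theorem 3.1** *Let $1\le\kappa\le2$ and let $\theta$ be admissible. Then*

$$R_n(\theta)\asymp\begin{cases}n^{-\gamma}&\text{in zone (R)},\\ (\log n/n)^{\gamma}(\log n)^{(1-p/q)_+}&\text{in zone (C)},\\ n^{-\gamma'}&\text{in zones (S) and (O)}.\end{cases}$$

*In zone (S) this order is attained by (7).*

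We turn to estimators that do not use $\theta$. By Lemma 5.1 below there is a constant $C_\psi$, depending only on the wavelet and $\kappa$, such that

$$\|Kw_{jk}\|_\infty\le B_{jk}:=C_\psi2^{j(b+1/2)}\bar k^{1/2-b}.$$

For $2^j\le n$, let $\hat V_{jk}=n_1^{-1}\sum_{i\le n_1}(Kw_{jk})^2(X_i)$ and

$$L_{jk}=20\min\{\log n,\ \mu_j\log(e\bar k)\},\qquad\mu_j=\Big(\frac{\log n}{\log_+(2^{2bj}/n)}\Big)^2\in[1,\infty].$$

The *pilot* coefficients are

$$\bar\beta_{jk}=\operatorname{st}(\hat\beta_{jk},\hat\lambda_{jk}),\qquad\hat\lambda_{jk}=6\Big(\frac{L_{jk}\hat V_{jk}}{n_1}+\frac{L_{jk}^2B_{jk}^2}{n_1^2}\Big)^{1/2},$$

with $\bar\beta_j=0$ for $2^j>n$. Thresholds based on empirical variances were used by Reynaud-Bouret et al. (2011). Our choice of $L_{jk}$ lowers them to a bounded number of observations at very fine scales near the origin, which is what zone (O) requires.

The pilot is then corrected level by level. Let $\mathcal V_j$ consist of $\bar\beta_j$ and the vectors $(\operatorname{st}(\hat\beta_{jk},\lambda))_k$, where $\lambda=0$ or $\lambda=2^i$ with $i\in\mathbb Z$, $|i|\le\log^2n$. Let $\check\beta_j$ be the empirical coefficient vector of the last $n_2$ observations, and put

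$$\pi_j=2^{j(b+1/2)}(\log n)^4/n.$$

If $\pi_j\le1$, choose $\hat v_j\in\mathcal V_j$ to minimize

$$\|v-\check\beta_j\|_2^2+\pi_j\mathbf 1\{v\ne\bar\beta_j\}.\tag{8}$$

Otherwise set $\hat v_j=\bar\beta_j$. Let $\hat g$ be the $L^2$ projection of $\hat m\sum\hat v_{jk}w_{jk}$ onto the set of densities on $[0,1]$ with $L^2$ norm at most $n$.

A second estimator $\hat g^*$ uses more candidates. Consider all admissible $\theta'=(s,p,q,M)$ with $(s,1/p,1/q,M)\in n^{-5}\mathbb Z^4$ and $M\le n$. For each, fix an estimator $T_{\theta'}$ based on $X_1,\dots,X_{n_1}$ whose maximal risk on $\mathcal G(\theta')$ is at most $R_{n_1}(\theta')+n^{-2}$. By projection we may take its values in the $L^2$ closure of $\mathcal G(\theta')$. Add the vectors $(\langle T_{\theta'},w_{jk}\rangle/\hat m)_k$ to $\mathcal V_j$, and define $\hat g^*$ as before. The use of a small subsample to aggregate estimators and obtain sharp adaptation follows Nemirovski (2000) and Rigollet and Tsybakov (2007).

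**Theorem 3.2** *Let $1\le\kappa\le2$ and let $\theta$ be admissible. The maximal risks of $\hat g$ and $\hat g^*$ over $\mathcal G(\theta)$ are $O(R_n(\theta))$ in zones (R), (C) and (O). They are $O((\log n/n)^{\gamma'})$ in zone (S).*

In the regular zone the constant is also optimal.

**Theorem 3.3** *Let $1\le\kappa\le2$. For every admissible $\theta$ in zone (R),*

$$\sup_{g\in\mathcal G(\theta)}\mathbb E_g\|\hat g^*-g\|_2^2=\{1+O(1/\log n)\}\,R_n(\theta).$$

This theorem does not evaluate the minimax constant, and we have no efficient algorithm for $\hat g^*$. The last theorem shows that the logarithm in zone (S) cannot be avoided.

**Theorem 3.4** *Let $\theta$ be admissible and in zone (S), and let $g_0$ be an interior density of $\mathcal G(\theta)$. Suppose that estimators $\tilde g_n$ satisfy $\mathbb E_{g_0}\|\tilde g_n-g_0\|_2^2=O(n^{-\gamma'-\delta})$ for some $\delta>0$. Then*

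$$\liminf_{n\to\infty}\,(n/\log n)^{\gamma'}\sup_{g\in\mathcal G(\theta)}\mathbb E_g\|\tilde g_n-g\|_2^2>0.$$

The hypothesis holds for any estimator that is rate optimal, even up to logarithms, on one ball that contains $g_0$ and has a larger rate exponent.

## 4 Two examples

### 4.1 Squared radii

For $\kappa=2$ we have $\tau=-s'<0$, so every admissible ball is covered.

| Smoothness | Minimax risk | Cost of adaptation |
|---|---|---|
| $s>2/p-1$ | $n^{-s/(s+1)}$ | factor $1+O(1/\log n)$ |
| $s=2/p-1$ | $(\log n/n)^{s/(s+1)}(\log n)^{(1-p/q)_+}$ | bounded factor |
| $s<2/p-1$ | $n^{-2s'/(2s'+1)}$ | factor of order $(\log n)^{2s'/(2s'+1)}$ |

The range $s>1/p$ of Antoniadis, Fan and Gijbels lies in the first row.

### 4.2 Radii

For $\kappa=1$ the target is $f_3$, and zones (C) and (S) are empty. If $p<2$, the elbow is the curve

$$s(s+1-1/p)=2/p-1.$$

Above it, and for all $p\ge2$, the rate is $n^{-s/(s+1)}$. Below it the rate is

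$$n^{-(2s+1-2/p)/(s+2-1/p)}.$$

The estimator $\hat g$ attains both. For $p=1$ and $1/2<s<1$, the exponent is $(2s-1)/(s+1)$ for radii and $(2s-1)/(2s)$ for squared radii. Thus the usual passage to squared radii changes the minimax problem.

## 5 Appendix

Constants $C,c>0$ may depend on $\kappa$, $\theta$ and the wavelet, but not on $n$, $j$, $k$ or $g$. We take $n$ large. We use three standard inequalities. For a mean $\bar Y$ of $N$ i.i.d. variables with $|Y|\le B$ and $\mathbb EY^2\le V$, the inequalities of Bernstein and Rosenthal give

$$\mathbb P\Big(|\bar Y-\mathbb EY|>\sqrt{2VL/N}+\frac{4BL}{3N}\Big)\le2e^{-L},$$

$$\mathbb E|\bar Y-\mathbb EY|^r\le C_r\{(V/N)^{r/2}+(B/N)^{r-2}V/N\},\qquad r\ge2.$$

By Fano's lemma, a test of $\Lambda\ge4$ hypotheses whose pairwise Kullback divergences are at most $\frac14\log\Lambda$ has average error at least $1/4$.

In estimates of coefficients we may lower $p$, because level $j$ has $O(2^j)$ terms. We first replace $p$ by $\min(p,2)$, which leaves $s'$ unchanged. If $\tau=0$ we are in zone (R), which then forces $p>1$. In that case we lower $p$ slightly more, so that $\tau>0$ and still $\gamma<\gamma'$. For these estimates we may thus assume $p\le2$ and $\tau\ne0$. The lower bounds and the classes in Lemma 5.5 refer to the original $\theta$.

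Write $a=\tau_+$. Then $a\le b-1/2$ and $a<1/2$. By (5), $\|g\|_2\le C$, so $c\le m\le1$. Again by (5),

$$\|\beta_j\|_2\le\|\beta_j\|_p\le C\vartheta_j2^{-js'},\qquad\|(\vartheta_j)\|_q\le1,\tag{9}$$

and the same holds for the ordinary wavelet coefficients of $u$. We shall also use

$$|\operatorname{st}(\beta+\xi,\lambda)-\beta|\le\min(|\beta|,2\lambda)+(|\xi|-\lambda)_+.\tag{10}$$

This is immediate for $|\xi|\le\lambda$, and follows in general because $\operatorname{st}(\cdot,\lambda)$ is $1$-Lipschitz.

### 5.1 Auxiliary results

**Lemma 5.1** *Let $w(0)=0$ and $|w'|\le1/d$, and let $w$ be supported within distance $d$ of $x_0\ge0$. Then $Kw(x)=0$ for $x<x_0-d$, and*

$$|Kw(x)|\le Cd^{-1/2}(x\vee d)^{1/2-b}(1+|x-x_0|/d)^{-3/2}.$$

*Proof.* Since $2b\ge1$, we have $x^{2b}-z^{2b}\ge x^{2b-1}(x-z)$ for $z<x$. For $x\le x_0+2d$ this gives $|Kw(x)|\le Cd^{-1}x^{1/2-b}\min(x,3d)^{1/2}$, which suffices because $b\le1$. For $x>x_0+2d$, integration by parts gives

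$$|Kw(x)|\le C\int|w(z)|z^{2b-1}(x^{2b}-z^{2b})^{-3/2}dz\le Cd\,x^{1/2-b}(x-x_0)^{-3/2}.\qquad\blacksquare$$

**Lemma 5.2** *(i) Let $s'<1/2$ and $(1/2-s')^{-1}<r\le\infty$. For any partition of $\mathbb R$ into intervals $I$ of length $d\le1$,*

$$\Big\|\Big(\int_Iu\Big)_I\Big\|_r\le Cd^{s'+1/2}.$$

*(ii) Whenever $\tau\neq0$, we have $Au(x)\le Cx^{-a}$ on $(0,1]$.*

*Proof.* (i) Let $u_j$ be the level $j$ part of the ordinary wavelet expansion of $u$. Then $\|u_j\|_2\le C2^{-js'}$ and $\|u_j\|_r\le C2^{j(1/2-1/r-s')}$. The $\ell^r$ norm of $(\int_Iu_j)_I$ is at most $d^{1-1/r}\|u_j\|_r$. Since $r>2$, it is also at most $d^{1/2}\|u_j\|_2$. Sum the first bound over $2^{-j}\ge d$ and the second over $2^{-j}<d$.

(ii) If $s'<1/2$, decompose $z-x$ dyadically and use (i):

$$Au(x)\le\int_x^1\frac{u(z)z^{1/2-b}}{\sqrt{z-x}}\,dz\le C\sum_{d=1,\frac12,\frac14,\dots}d^{s'}(x\vee d)^{1/2-b}\le Cx^{-a}.$$

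If $s'\ge1/2$ and $b<1$, use the same argument with a number in $(b-1/2,1/2)$ in place of $s'$. There remains the case $b=1$, $s'>1/2$. Here $u$ is Hölder continuous on $\mathbb R$ and $u(0)=0$. Hence $u(z)\le Cz^c$, and the integral is bounded. ∎

We record some consequences. Put

$$\sigma_{jk}^2=2^{j(1+a)}\bar k^{-a}/n,\qquad\xi_{jk}=\hat\beta_{jk}-\beta_{jk}.$$

Lemma 5.1 and the Cauchy–Schwarz inequality give

$$\Big(\sum_ke_kKw_{jk}(x)\Big)^2\le C2^{2j}(x\vee2^{-j})^{1-2b}\sum_ke_k^2\big(1+\big|2^jx-|k|\big|\big)^{-3/2}.$$

We have $f(x)\le Cx^{2b-1-a}$ and $\int_0^\infty y^{-a}(1+|y-|k||)^{-3/2}dy\le C\bar k^{-a}$. Hence, for $\|e\|_2=1$,

$$\mathbb E\Big(\sum_ke_kKw_{jk}(X_1)\Big)^2\le Cn\sum_ke_k^2\sigma_{jk}^2,\qquad\Big\|\sum_ke_kKw_{jk}\Big\|_\infty\le C2^{j(b+1/2)}.\tag{11}$$

Next,

$$B_{jk}^2/n^2\le C\sigma_{jk}^2\cdot2^{j(2b-a)}/n.\tag{12}$$

If $\tau>0$, then $2b-a=2s'+1+a$, so the last factor is at most $1$ for $j\le j_1$. If $\tau<0$, it is at most $n^{-c}$ for $j\le j_1$. Rosenthal's inequality therefore yields

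$$\mathbb E|\xi_{jk}|^r\le C_r\sigma_{jk}^r,\qquad j\le j_1,\quad 2\le r<\infty.\tag{13}$$

For $\hat m$, note that $1/m=\int u\ge1$, so $|\hat m-m|\le|\mathbb U(w_*)-\int u|$. The bias of $\mathbb U(w_*)$ is at most $n^{-1/2}\|u\|_2$. Direct integration gives $|Kw_*(x)|\le C(x\vee n^{-1})^{-b}$, so its variance is at most $Cn^{a-1}\log n$. Moreover $a<1-\gamma'$: this is clear for $a=0$, and otherwise $1-\gamma'=(1+a)/(2b-a)>1/2$. Thus

$$\mathbb E(\hat m-m)^2\le Cn^{-\gamma'}.\tag{14}$$

**Lemma 5.3** *Let $\tilde L_{jk}=\log n$ if $\tau<0$, and $\tilde L_{jk}=L_{jk}^2$ if $\tau>0$. For every $j_2\ge-1$,*

$$\sum_{j>j_2}\mathbb E\|\bar\beta_j-\beta_j\|_2^2\le C\sum_{j_2<j\le j_1}\sum_k\min(\beta_{jk}^2,\tilde L_{jk}\sigma_{jk}^2)+Cn^{-\gamma'}.$$

*Proof.* For $2^j\le n$, (10) gives

$$\mathbb E(\bar\beta_{jk}-\beta_{jk})^2\le8\min(\beta_{jk}^2,\mathbb E\hat\lambda_{jk}^2)+2r_{jk},\qquad r_{jk}=\mathbb E\,\xi_{jk}^2\mathbf 1\{|\xi_{jk}|>\hat\lambda_{jk}\}.$$

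For $j\le j_1$, (11) and (12) give $\mathbb E\hat\lambda_{jk}^2\le C\tilde L_{jk}\sigma_{jk}^2$. By (9), $\sum_{j>j_1}\|\beta_j\|_2^2\le Cn^{-\gamma'}$. It remains to prove $\sum r_{jk}\le Cn^{-\gamma'}$.

Fix $(j,k)$ and drop the indices. Put $Y_i=Kw(X_i)/B\in[-1,1]$ and

$$S=\sum_{i\le n_1}(Y_i-\mathbb EY_i),\qquad N=\sum_{i\le n_1}Y_i^2,\qquad\nu=\mathbb EN.$$

We claim that

$$\mathbb P(|\xi|>\hat\lambda)=\mathbb P\big(|S|>6\sqrt{L(N+L)}\big)\le Ce^{-L}\min(1,\nu)^L.\tag{15}$$

If $\nu>8L$, Chernoff's bound gives $\mathbb P(N<\nu/2)\le e^{-\nu/8}\le e^{-L}$. So for every $\nu$ we have $N+L\ge(\nu+L)/9$ with probability at least $1-e^{-L}$. Bernstein's inequality gives $\mathbb P(|S|>2\sqrt{L(\nu+L)})\le2e^{-L}$, which proves (15) for $\nu\ge1$. For $0<\nu<1$, use $\mathbb Ee^{\pm tS}\le\exp(\nu e^t)$ with $e^t=e/\nu$. This gives $\mathbb P(|S|>L)\le2e^e(\nu/e)^L$, as required.

Since $\mathbb ES^4\le C(1+\nu)^2$, it follows that

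$$r_{jk}\le C(B/n)^2(1+\nu)\,e^{-L/2}\min(1,\nu)^{L/2}.$$

There are $O(n)$ indices, and $B^2\le Cn^3$. Those with $L=20\log n$ therefore contribute $O(n^{-7})$ in total.

For the other indices, $L=20\mu_j\log(e\bar k)$ and $\mu_j<\log n$. By (11), $\nu\le\nu_j\bar k$ with $\nu_j=Cn2^{-j(2b-a)}$. Use $e^{-L/2}\le\bar k^{-10\mu_j}$ and $L/2\ge6\mu_j$, and sum over $k$. The contribution of level $j$ is at most

$$C2^{j(2b+1)}n^{-2}(1+\nu_j)\min(1,\nu_j)^{6\mu_j}.\tag{16}$$

Suppose $\tau<0$, and put $y=\log_+(2^{2bj}/n)$. Then $\sqrt{\log n}<y\le\log n$, so $\nu_j\le e^{-y/2}$ and $\nu_j^{6\mu_j}\le n^{-3}$. Thus (16) is $O(n^{-2})$ at each of $O(\log n)$ levels.

Suppose $\tau>0$. Then $\nu_j\asymp2^{(j_1-j)(2b-a)}$. For $j\le j_1$, (16) is at most $C2^{j(1+a)}/n$. For $j>j_1$, replace $\mu_j$ by $1$; the resulting bound decreases geometrically because $6(2b-a)>2b+1$. The sum is at most $C2^{j_1(1+a)}/n=Cn^{-\gamma'}$. ∎

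**Lemma 5.4** *Let $\varepsilon=1/\log n$. For either set of candidates, with probability at least $1-n^{-6}$, all levels with $\pi_j\le1$ satisfy*

$$\|\hat v_j-\beta_j\|_2^2\le(1+3\varepsilon)\min\Big\{\|\bar\beta_j-\beta_j\|_2^2,\ \min_{v\in\mathcal V_j}\|v-\beta_j\|_2^2+2\pi_j\Big\}.$$

*Proof.* Condition on the first $n_1$ observations. There are $O(n^{21})$ candidates at each level. Both bounds in (11) are at most $C2^{j(b+1/2)}$. Apply Bernstein's inequality with $L=50\log n$ to the normalized differences of candidates. With the stated probability, for all these levels and all $v,v'\in\mathcal V_j$,

$$|\langle\check\beta_j-\beta_j,v-v'\rangle|\le C\varepsilon\sqrt{\pi_j}\,\|v-v'\|_2.$$

On this event, for large $n$,

$$2\langle\check\beta_j-\beta_j,\hat v_j-v\rangle\le\varepsilon\|\hat v_j-\beta_j\|_2^2+\varepsilon\|v-\beta_j\|_2^2+\pi_j.$$

Comparing the values of (8) at $\hat v_j$ and at $v$ gives

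$$(1-\varepsilon)\|\hat v_j-\beta_j\|_2^2\le(1+\varepsilon)\|v-\beta_j\|_2^2+\pi_j\big(1+\mathbf 1\{v\ne\bar\beta_j\}-\mathbf 1\{\hat v_j\ne\bar\beta_j\}\big).$$

This implies the second bound. The first is trivial if $\hat v_j=\bar\beta_j$, and otherwise follows by taking $v=\bar\beta_j$. ∎

**Lemma 5.5** *Let $\theta$ be admissible and in zone (R), and let $\theta'$ be a nearest grid point. For large $n$, $\theta'$ is admissible and*

$$\sup_{g\in\mathcal G(\theta)}\big(\mathbb E_g\|T_{\theta'}-g\|_2^2\big)^{1/2}\le(1+C/\log n)R_n(\theta)^{1/2}+Cn^{-\gamma'/2}.$$

*Proof.* Fix an interior density $g_0$ of $\mathcal G(\theta)$.

*Step 1: the two balls are close.* Let $t$ and $t'$ be the triples $(s,1/p,1/q)$ of $\theta$ and $\theta'$, and let $M$ and $M'$ be their radii. Write $t'=(1-\lambda)t+\lambda t''$ with $\lambda=Cn^{-5}$ and $t''$ in a small fixed neighbourhood of $t$. Rounding does not change the values $0$ and $1$, so $t''$ is a valid triple. Two applications of Hölder's inequality give

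$$\|v\|_{t'}\le\|v\|_t^{1-\lambda}\|v\|_{t''}^\lambda.$$

In particular $\|g_0\|_{t'}\le M'-c$, so $\theta'$ is admissible.

Take $g\in\mathcal G(\theta)$ and $\eta=\exp(-\log^2n)$. The derivatives of $S_\eta g$ up to order $\ell$ are bounded by $C\eta^{-\ell-1}$, and hence so is $\|S_\eta g\|_{t''}$. Therefore $\|S_\eta g\|_{t'}\le M'+Cn^{-5}\log^2n$, and

$$(1-n^{-3})S_\eta g+n^{-3}g_0\in\mathcal G(\theta').$$

Split the wavelet series of $g$ at $2^j\asymp\eta^{-1/4}$. The upper part has $L^2$ norm at most $C\eta^c$. The lower part has bounded support and Lipschitz constant at most $C\eta^{-3/8}$. Since $S_\eta$ is uniformly bounded on $L^2$, we get $\|S_\eta g-g\|_2\le C\eta^c$.

The constants are locally uniform in the parameters, so we may exchange $\theta$ and $\theta'$. The two balls are thus within Hausdorff distance $Cn^{-3}$ in $L^2$. By (3), the total variation distance between the sample laws under $g$ and $g'$ is at most $Cn\|g-g'\|_2$. The risk of an estimator that is bounded in $L^2$ therefore changes by $O(n^{-2})$ between such neighbours. Using this in both directions,

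$$\sup_{\mathcal G(\theta)}\mathbb E\|T_{\theta'}-g\|_2^2\le R_{n_1}(\theta')+Cn^{-2}\le R_{n_1}(\theta)+Cn^{-2}.$$

*Step 2: from $n_1$ to $n$ observations.* Let $T$ be within $n^{-2}$ of minimax for $n$ observations, with values in the closure of $\mathcal G(\theta)$. Put $\rho=2/\log n$. Fill $n$ slots independently. With probability $1-\rho$ a slot receives the next unused observation, and otherwise it receives a simulated observation from $g_0$. More than $n_1$ real observations are needed with probability at most $\exp(-cn/\log^2n)$. On that event we output $g_0$, at negligible cost.

With an unlimited supply of observations, the slots form an i.i.d. sample from the disc density of

$$g_\rho=(1-\alpha(m))g+\alpha(m)g_0\in\mathcal G(\theta),\qquad\alpha(y)=\frac{\rho y}{(1-\rho)m(g_0)+\rho y}.$$

Apply $T$ to the slots, and put $\hat\alpha=\alpha(\hat m)$. Then

$$\frac{T-\hat\alpha g_0}{1-\hat\alpha}-g=\frac{T-g_\rho+(\hat\alpha-\alpha(m))(g-g_0)}{1-\hat\alpha}.$$

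Here $0\le\hat\alpha\le C\rho$ and $|\hat\alpha-\alpha(m)|\le C|\hat m-m|$. Averaging over the simulation does not increase the risk. Minkowski's inequality and (14) give

$$R_{n_1}(\theta)^{1/2}\le(1+C\rho)R_n(\theta)^{1/2}+Cn^{-\gamma'/2}.\qquad\blacksquare$$

### 5.2 Proofs of the theorems

**Proof of Theorem 3.1.** The upper bounds in zones (R), (C) and (O) are established in the proof of Theorem 3.2.

*Upper bound in zone (S).* Here $a=0$, $p(s+1)<2$ and $s'<1/2$. Fix a finite $r$ as in Lemma 5.2(i). For $j\le j_1$ write $i=j_1-j$ and $\sigma_j^2=2^j/n=2^{-i}n^{-\gamma'}$.

Let $\chi_l$ be the $l$-th trapezoid in $W_{jkD}$. By Lemma 5.1, the function $x^{b-1/2}K\chi_l(x)$ has $L^1$ norm at most $C(2^lH_j)^{1/2}$ and supremum norm at most $C(2^lH_j)^{-1/2}$. Since $f(x)\le Cx^{2b-1}$,

$$\mathbb E|K\chi_l(X_1)K\chi_{l'}(X_1)|\le C2^{-|l-l'|/2}.$$

Also $\|K\chi_l\|_\infty\le C(2^lH_j)^{-b}$. Consequently

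$$\mathbb E(KW_{jkD})^2(X_1)\le C/D,\qquad\|KW_{jkD}\|_\infty\le C2^{jb}/D.\tag{17}$$

We first bound the cost of dropping a coefficient. The function $W_{jkD}$ is nonnegative and equals $1$ on the support of $w_{jk}$. Since $u\ge0$,

$$\int uW_{jkD}\ge c_12^{-j/2}|\beta_{jk}|.$$

If $c_1|\beta_{jk}|\ge2\Gamma\sigma_j$, Chebyshev's inequality and $\sum_D1/D\le2$ show that $(j,k)$ is dropped with probability at most $C\sigma_j^2/\beta_{jk}^2$. In all cases, therefore,

$$\beta_{jk}^2\,\mathbb P((j,k)\text{ dropped})\le C\min(\beta_{jk}^2,\sigma_j^2).\tag{18}$$

We next show that few indices are kept. Call $k$ *$D$-light* if $2^DH_j\le x_{jk}$ and the integral of $u$ over $|z-x_{jk}|\le2^DH_j$ is at most $\Gamma n^{-1/2}/2$. We have $2^{jb}\le n^{1/2-c}$. So by (17) and Bernstein's inequality, for large $n$ a $D$-light index is kept with probability at most $2\exp(-c_2\Gamma^2D)$, where $c_2$ does not depend on $\Gamma$.

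Let $\Gamma\ge6$ and $d=2^DH_j$. Suppose $d\le1$, and partition the line into cells of length $d$. By Lemma 5.2(i), the number of cells with $u$-mass above $n^{-1/2}$ is at most

$$C(d^{s'+1/2}\sqrt n)^r\le C2^{(D+i)r}.$$

If $k$ is not $D$-light, then $x_{jk}$ lies within $d$ of such a cell or of the origin. The number of such $k$ is thus at most $C2^{D+(D+i)r}$. For $d>1$ this bound holds trivially.

Every $k$ is either not $1$-light, or is $D$-light but not $2D$-light for some $D$. For large enough $\Gamma$ it follows that

$$\sum_k\mathbb P((j,k)\text{ kept})^{1/2}\le C2^{ir}\Big(1+\sum_D2^{2D(1+r)}e^{-c_2\Gamma^2D/2}\Big)\le C2^{ir}.$$

Applying (13) with exponent $4+2r/\delta$ gives $\{\mathbb E(|\xi_{jk}|-\lambda_j)_+^4\}^{1/2}\le C\sigma_j^22^{-ir}$. By the Cauchy–Schwarz inequality,

$$\sum_k\mathbb E\,\mathbf 1\{(j,k)\text{ kept}\}(|\xi_{jk}|-\lambda_j)_+^2\le C\sigma_j^2.$$

Together with (9), (10) and (18), this bounds the coefficient risk at level $j$ by

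$$C\big(\lambda_j^{2-p}2^{-js'p}+\sigma_j^2\big)=Cn^{-\gamma'}\big(2^{-i\{2-p(s+1)-\delta(2-p)\}}+2^{-i}\big).$$

For small $\delta$ the sum over $j\le j_1$ is $O(n^{-\gamma'})$. The levels above $j_1$ and the error in $\hat m$ contribute the same order, by (9) and (14). Now use (6).

*Lower bounds in zones (R) and (C).* We use wavelet perturbations of the kind found in Donoho et al. (1996). Take an interior density $g_0$ and a closed interval $I_0\subset(0,1)$ on which it is positive. For each $j$ in a set $\mathcal J$, choose $N_j$ disjoint blocks of $\Lambda\ge4$ indices whose wavelets $\psi_{jk}$ are supported in $I_0$. Pick one index $k(\mathcal B)$ in each block $\mathcal B$, independently and uniformly, and set

$$g=g_0+\sum_{j\in\mathcal J}\alpha_j\sum_{\mathcal B}\psi_{j,k(\mathcal B)},\qquad\alpha_j=c_3(2^j\log\Lambda/n)^{1/2}.$$

In zone (R), take one level with $2^j\asymp2^{j_0}$, and take $\Lambda=4$ and $N_j\asymp2^j$.

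In zone (C) we have $p<2$, $s=2/p-1$ and $\gamma=1-p/2$. Fix $p/4<e_1<e_2<1/2$. Let $\mathcal J$ consist of all levels with $n^{e_1}\le2^j\le n^{e_2}$ if $q>p$, and of one such level otherwise. Put

$$\Lambda=\lfloor n^{2e_1-p/2}\rfloor,\qquad N_j=\big\lfloor|\mathcal J|^{-p/q}(n/\log n)^{p/2}2^{-j}\big\rfloor.$$

Then $N_j\ge1$ and $N_j\Lambda=o(2^j)$, so the blocks exist.

In both cases $\sum_j2^{j/2}\alpha_j\to0$, so $g$ is a density with $g\ge g_0/2$. By (5), $\|g-g_0\|_{spq}\le Cc_3$. Hence $g\in\mathcal G(\theta)$ for small $c_3$.

For these wavelets, $|A\psi_{jk}(x)|\le C(1+|2^jx-k|)^{-3/2}$. Near the support this follows by direct integration. Away from it, use $\int\psi_{jk}=0$ and the bound $C(z-x)^{-3/2}$ on the $z$-derivative of the kernel for $z\in I_0$.

Let $g$ and $g'$ differ in one block at level $j$, and let $f,f'$ and $m,m'$ be the corresponding disc densities and means. Then

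$$f-f'=\frac{b\,x^{2b-1}A(g-g')}m+\frac{m'-m}mf'.$$

On the support of $A(g-g')$ we have $Ag'(x)\ge\frac12\int_x^1g_0\ge c$. Also $|m-m'|\le\|A(g-g')\|_2$ by (3). The Kullback divergence between the sample laws is therefore at most

$$n\int\frac{(f-f')^2}{f'}\le Cn\|A(g-g')\|_2^2\le Cc_3^2\log\Lambda\le\tfrac14\log\Lambda.$$

Given an estimator $\tilde g$, guess $k(\mathcal B)$ by maximizing $\langle\tilde g-g_0,\psi_{jk}\rangle$ over $\mathcal B$. Conditionally on the other blocks, Fano's lemma shows that the guess is wrong with probability at least $1/4$. A wrong guess implies a squared coefficient error of at least $\alpha_j^2/2$ in that block. By Bessel's inequality, $R_n(\theta)\ge\frac18\sum_jN_j\alpha_j^2$. This has the stated order in both zones.

*Lower bounds in zones (S) and (O).* Here $p<2$. We add a population of small spheres to an interior density:

$$g_h=(1-\eta)g_0+\eta\varrho_h,\qquad\eta=c_4h^{s'+1/2}.$$

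Since $\|\varrho_h\|_{spq}=h^{-s'-1/2}\|\varrho\|_{spq}$, we have $g_h\in\mathcal G(\theta)$ for a small fixed $c_4$. As $h\to0$,

$$\|g_h-g_0\|_2^2\asymp h^{2s'}.$$

Let $f_0$ and $f^{(h)}$ be the disc densities of $g_0$ and $\varrho_h$. The disc density of $g_h$ is $f_h=(1-\rho)f_0+\rho f^{(h)}$, with $\rho\le C\eta h^b$.

In zone (O), the total variation distance between the sample laws is at most $n\rho\le Cnh^{2s'+1+\tau}$. Taking $h=cn^{-1/(2s'+1+\tau)}$ makes it at most $1/2$. Le Cam's two-point bound gives $R_n(\theta)\ge cn^{-\gamma'}$.

In zone (S), note that $f^{(h)}$ is supported in $[0,h]$, where by scaling it is at most $Ch^{-2b}x^{2b-1}$. Near the origin $f_0(x)\ge cx^{2b-1}$. Hence

$$\int\frac{(f_h-f_0)^2}{f_0}\le C\rho^2h^{-2b}\le C\eta^2.\tag{19}$$

Choose $h$ so that $\eta^2=c/n$ with $c$ small. The two-point bound gives $R_n(\theta)\ge cn^{-\gamma'}$. ∎

**Proof of Theorem 3.2.** The argument is the same for $\hat g$ and $\hat g^*$. For large $n$ the projection does not increase the loss, so by (6),

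$$\|\hat g-g\|_2\le\hat m\Big(\sum_j\|\hat v_j-\beta_j\|_2^2\Big)^{1/2}+C|\hat m-m|,\qquad\hat m\le1.\tag{20}$$

The squared loss is at most $4n^2$, so the exceptional event of Lemma 5.4 contributes $O(n^{-4})$. In view of (14), it suffices to bound the expected right-hand sides in Lemma 5.4, together with the pilot risk at the remaining levels. The upper bounds so obtained match the lower bounds just proved in zones (R), (C) and (O).

For $2<r\le\infty$, define $\omega\in(0,2]$ by $\omega/p+(2-\omega)/r=1$. Hölder's inequality gives, for any sequence $(y_k)$,

$$\sum_k\min(\beta_{jk}^2,y_k^2)\le\|\beta_j\|_p^\omega\|y\|_r^{2-\omega}.\tag{21}$$

Put

$$E(r)=s'\omega-(2-\omega)\Big(\frac1r+\frac12\Big)=(2s+2)\Big(\frac\omega2-1+\gamma\Big),$$

$$E'(r)=s'\omega-(2-\omega)\frac{1+a}2=(2s'+1+a)\Big(\frac\omega2-1+\gamma'\Big).$$

These agree at $r=2/a$, read as $\infty$ when $a=0$. Since $2s'+1+a<2s+2$, their common value has the sign of $\gamma'-\gamma$.

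*Zone (R).* Choose a finite $r\in(2,2/a)$ with $E(r)>0$. Then $\|(\sigma_{jk})_k\|_r\le C2^{j(1/r+1/2)}n^{-1/2}$, and so

$$Q_j:=2^{-js'\omega}\|(\sigma_{jk})_k\|_r^{2-\omega}\le Cn^{-\gamma}2^{-(j-j_0)E(r)}.$$

Let $j_2=\min(5j_0/4,j_1)$, so that $j_2-j_0\ge c\log n$. We have $\sum_{j\le j_2}\pi_j\le C2^{15j_0/8}(\log n)^4/n$, while $2^{2j_0}/n=n^{-\gamma}$. Lemma 5.3 and (21), with $\tilde L_{jk}\le C\log^2n$, now give

$$\sum_{j\le j_2}\pi_j+\sum_{j>j_2}\mathbb E\|\bar\beta_j-\beta_j\|_2^2\le Cn^{-\gamma-c}.\tag{22}$$

In particular $\pi_j\le1$ for $j\le j_2$.

For $j\le j_0$ use the candidate with $\lambda=0$. Its risk is at most $C\sum_k\sigma_{jk}^2\le C2^{2j}/n$. For $j_0<j\le j_2$, (9), (10) and (13) bound the risk of the candidate with threshold $\lambda$ by

$$C\Big(\lambda^{2-p}2^{-js'p}+\lambda^{2-r}\sum_k\sigma_{jk}^r\Big).$$

The value of $\lambda$ that balances the two terms lies between $n^{-C}$ and $n^C$. The nearest grid value therefore gives risk at most $CQ_j$. Summing over the levels yields $O(n^{-\gamma})$.

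In the other zones we compare with the pilot only, using Lemma 5.3 with $j_2=-1$.

*Zones (C) and (S).* By (9) and (21) with $r=\infty$, level $j\le j_1$ contributes at most

$$C\min\big\{\vartheta_j^p(\log n/n)^{1-p/2}2^{j\{2-p(s+1)\}},\ 2^{-2js'}\big\}.$$

In zone (C), $p(s+1)=2$ and $\sum_{j\le j_1}\vartheta_j^p\le C(\log n)^{(1-p/q)_+}$, which gives the stated order. In zone (S), split the sum at $2^j=(n/\log n)^{1/(2s'+1)}$. The two geometric series give $O((\log n/n)^{\gamma'})$.

*Zone (O).* Choose a finite $r>2/a$ with $E'(r)<0$. Then

$$\|(\sigma_{jk}\log(e\bar k))_k\|_r\le C(2^{j(1+a)}/n)^{1/2}.$$

Also $L_{jk}\le20\min(\log n,\mu_j)\log(e\bar k)$. By (21), level $j\le j_1$ contributes at most

$$C\min(\log n,\mu_j)^2\,n^{-\gamma'}2^{-(j_1-j)|E'(r)|}.$$

Since $2^{2bj_1}/n=n^{a/(2b-a)}$ is a positive power of $n$, the numbers $\mu_j$ are bounded for $(1-c)j_1\le j\le j_1$. At the lower levels the last factor is at most $n^{-c}$, which absorbs the logarithms. The sum is $O(n^{-\gamma'})$. ∎

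**Proof of Theorem 3.3.** Let $T=T_{\theta'}$ be as in Lemma 5.5, and let $j_2$ be as in (22). For $j\le j_2$, apply Lemma 5.4 with the candidate $v_j=(\langle T,w_{jk}\rangle/\hat m)_k$. For $j>j_2$, compare with the pilot. By (6),

$$\hat m\Big(\sum_{j\le j_2}\|v_j-\beta_j\|_2^2\Big)^{1/2}\le\|T-\hat mu\|_2\le\|T-g\|_2+C|\hat m-m|.$$

Combine this with (14), (20) and (22), and recall that $\gamma'>\gamma$. Uniformly over $\mathcal G(\theta)$,

$$\big(\mathbb E\|\hat g^*-g\|_2^2\big)^{1/2}\le(1+C/\log n)\big(\mathbb E\|T-g\|_2^2\big)^{1/2}+Cn^{-(\gamma+c)/2}.$$

Lemma 5.5 and the lower bound $R_n(\theta)\ge cn^{-\gamma}$ give the required upper bound. The maximal risk is at least $R_n(\theta)$ by definition. ∎

**Proof of Theorem 3.4.** We use the constrained two-point argument of Lepski (1990) and Brown and Low (1996). Take $g_h$ as in the proof of Theorem 3.1, now with $\eta^2=c_5\log n/n$. Then

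$$d^2:=\|g_h-g_0\|_2^2\asymp(\log n/n)^{\gamma'}.$$

Let $F=\{\|\tilde g_n-g_0\|_2\ge d/2\}$. Markov's inequality gives $\mathbb P_{g_0}(F)\le n^{-\delta}$ for large $n$. By the Cauchy–Schwarz inequality and (19),

$$\mathbb P_{g_h}(F)^2\le\mathbb P_{g_0}(F)(1+C\eta^2)^n\le n^{-\delta+Cc_5}.$$

This tends to zero if $c_5$ is small. Outside $F$ we have $\|\tilde g_n-g_h\|_2\ge d/2$. The risk at $g_h$ is therefore at least $(1-o(1))d^2/4$. ∎
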